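# An Exactly Distribution-Free Median from Big Data and Survey Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The integrated median of big data and survey data has an asymptotic variance that is unaffected by selection bias, but its finite-sample distribution still depends on which values the big data miss. We construct a randomised integrated median whose rank has exactly the same distribution for every population and every selection mechanism, given the inclusion probabilities of the missed units. It is exactly median-unbiased, yields confidence intervals with known coverage, and loses no efficiency to first order. We also find the order of the cost of exactness. With an equal-probability survey and a population size known only approximately, it amounts to order $m^{2/3}$ of the $m$ units surveyed outside the big data.

## 1 Introduction

Kim and Tam [1] correct the selection bias of big data by counting every big-data unit once and using a probability survey to represent the rest. Covey [2] used their weights to define an integrated median, and Covey and Buonamano [3] extended the approach to estimating equations. Later work treats semiparametric efficiency [4] and surveys drawn from the complement of the big data [5]. For the median, the guarantees in this literature are asymptotic.

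The variance formula in [2] has a curious feature. It depends on the design weights of the units missed by the big data, but not on whether their values are large or small. This recalls a classical exact property: under simple random sampling, the population rank of a sample order statistic has a distribution that does not depend on the population [6, 7]. We ask whether integration can preserve that property. Can selection bias be removed from the *entire finite-sample distribution* of an integrated median, and at what cost?

To our knowledge this question is new, and no efficient estimator with the property was known even for an unequal-probability survey alone. The closest exact results concern simple random and stratified sampling [6, 7] and randomised median-unbiased order statistics from independent, identically distributed (i.i.d.) samples [8]. For general designs, the standard intervals rest on a normal approximation [9, 10].

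Our construction borrows two classical facts: distinct characteristic functions can agree near zero, and band-limited noise erases all other frequencies [11, Chapters XV and XVI]. Such noise is also used to dither quantisers [12]. Lou, Bresler and Pananjady [13] study related randomised conversions between location models.

Section 2 defines the estimator, and Section 3 gives its exact distribution. Section 4 bounds the loss of efficiency and shows that the order of the bound cannot be improved. Section 5 concludes, and all proofs are in the appendix in Section 7.

## 2 Distribution-Free Integrated Estimation

Let $X_1,\dots,X_n$ be a population with order statistics $X_{(r)}$ and median $\hat\theta_n$. Let $\delta_i$ indicate membership of the big-data stratum $B$, and let $\alpha_i$ indicate membership of the survey. The inclusion probabilities are $\pi_i>0$, the design weights are $d_i=1/\pi_i$, and $\bar d\ge1$ is an upper bound for the $d_i$ outside $B$. As in [2], $\delta_i$ is known for surveyed units. Unless stated otherwise, all $X_i$, $\pi_i$ and $\delta_i$ are fixed.

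The integrated median $\hat\theta_n^{DI}$ is the midpoint of the lower and upper weighted medians with weights
$$w_i=\delta_i+(1-\delta_i)\alpha_id_i .$$
Define
$$s_i(t)=2I(X_i\le t)-1,\qquad D(t)=\sum_{i=1}^n s_i(t),\qquad \sigma^2=\sum_{i\notin B}(d_i-1).$$
Then $\sum_i w_is_i(t)$ has mean $D(t)$ and variance $\sigma^2$, and
$$\sum_i w_is_i(t)>0\ \text{ implies }\ \hat\theta_n^{DI}\le t,\qquad \sum_i w_is_i(t)<0\ \text{ implies }\ \hat\theta_n^{DI}>t. \tag{1}$$

We measure the error of an estimate $\theta\in[-\infty,\infty]$ by
$$R(\theta)=\#\{i:X_i<\theta\}-\#\{i:X_i>\theta\}.$$
For distinct values, $R(X_{(r)})=2r-n-1$ is twice the error in rank. We call an estimator *distribution-free* if the distribution of its error $R$ is the same for all choices of distinct values $X_1,\dots,X_n$. In particular, it makes no difference whether $B$ holds the smallest values, the largest values or a representative selection.

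The integrated median is not distribution-free. Take $n=5$, with two units outside $B$, each having $\pi_i=0.1$. With probability $0.81$ neither is sampled. The error is then $-2$ if these units have the largest values, and $+2$ if they have the smallest. In large samples, selection bias persists through the third cumulant of $\sum_iw_is_i(t)$, which is $\sum_{i\notin B}(d_i-1)(d_i-2)s_i(t)$.

The problem would disappear if each $w_i-1$ were symmetric. We will make it symmetric at low frequencies and remove the high frequencies with noise. Fix a bandwidth $b\ge2C_0\bar d$, where $C_0$ is the absolute constant of Lemma 7.1. For $0\le a\le\bar d$, that lemma constructs a random variable $Y_a$ such that
$$\mathbb E[\sin(uY_a)]=a\sin u\quad\text{for }|u|\le 1/b,\qquad \mathbb E[Y_a]=a,\qquad \operatorname{Var}(Y_a)\le\frac{C_0\,a|a^2-1|}{3b}. \tag{2}$$
Using an independent copy for each unit, define the perturbed weights
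$$W_i=\delta_i+(1-\delta_i)\alpha_i(1+Y_{d_i-1}).$$

Let $\eta$ be an independent random variable with distribution function $H$ and density proportional to $\{\sin(x/(4b))/x\}^4$. It is symmetric, its variance is $12b^2$, and its characteristic function vanishes outside $[-1/b,1/b]$. For real $z$, put
$$\Psi_z(t)=\mathbb E\Big[H\Big(\sum_iW_is_i(t)-z\Big)\,\Big|\,\text{data}\Big],$$
where the expectation is over the $Y$'s only. The weights $W_i$ can be negative, but Lemma 7.2 shows that $\Psi_z$ is always nondecreasing. Draw an independent $U\sim\text{Uniform}(0,1)$ and define
$$\tilde\theta_n(z)=\inf\{t:\Psi_z(t)\ge U\},\qquad \tilde\theta_n=\tilde\theta_n(0).$$
Once $b$ is chosen, $\tilde\theta_n$ needs only the data used by $\hat\theta_n^{DI}$. Its value is an observed $X_i$ or $\pm\infty$.

For inference about a superpopulation, we define $\theta_n^*$ in the same way as $\tilde\theta_n$, but with weights
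$$W_i^*=\delta_i+(1-\delta_i)\alpha_iY_{d_i}.$$

## 3 Exact Distribution and Median-Unbiasedness

The first theorem holds for every population size.

**Theorem 3.1**
*Assume that:*

a) *The $\alpha_i$ are independent, with $\alpha_i\sim\text{Bernoulli}(\pi_i)$.*

b) *The bandwidth is nonrandom and satisfies $b\ge2C_0\bar d$.*

*Then $Z=\eta+\sum_{i\notin B}(W_i-1)$ is continuous and symmetric, and for all real $t$ and $z$,*
$$\Pr(\tilde\theta_n(z)\le t)=\Pr(Z\le D(t)-z). \tag{3}$$
*If the $X_i$ are distinct, the rank of $\tilde\theta_n$ is distributed as $\lceil(n+Z)/2\rceil$ clipped to $[0,n+1]$, where ranks $0$ and $n+1$ denote $-\infty$ and $+\infty$. In particular, $\tilde\theta_n$ is distribution-free. Moreover, for distinct $X_i$, $e=n\bmod 2$ and $z\ge0$,*
$$\Pr(\tilde\theta_n<\hat\theta_n)=\Pr(\tilde\theta_n>\hat\theta_n),\qquad 
\Pr\big(\tilde\theta_n(-z)\le\hat\theta_n\le\tilde\theta_n(z)\big)=\Pr(|Z|\le z+e).$$

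The distribution of $Z$ depends only on $b$ and the inclusion probabilities outside $B$. When the frame supplies these probabilities, the coverage of the interval can be calculated before any values are collected. Taking $B$ empty gives a distribution-free median for an arbitrary Poisson survey.

Assumption a) is Poisson sampling. It permits any selection mechanism for the big data, including an adversary who sees the whole population, provided that the mechanism does not react to the survey draw. Assumption b) is the only restriction on the bandwidth, so any further tuning affects precision alone. The estimator is infinite with probability $\Pr(|Z|>n)\le\operatorname{Var}(Z)/n^2$.

The next theorem is the counterpart for the superpopulation median $\theta_0$.

**Theorem 3.2**
*Assume that:*

a) *The vectors $(X_i,\pi_i,\delta_i,\alpha_i)$ are i.i.d., with $\alpha_i\mid X_i,\pi_i,\delta_i\sim\text{Bernoulli}(\pi_i)$.*

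b) *The constants $\bar d$ and $b$ satisfy $d_i\le\bar d$ almost surely and $b\ge2C_0\bar d$.*

c) *The distribution function $F$ of $X_i$ is continuous.*

*Then, for every $n$, the estimator $\theta_n^*$ has the distribution that it would have if $X_i$ and $(\pi_i,\delta_i)$ were independent with the same marginal distributions. In addition, $\Pr(\theta_n^*\le\theta_0)=1/2$.*

Thus $\theta_n^*$ behaves exactly as though both sources had been selected independently of the values.

## 4 Efficiency and the Cost of Exactness

Adding enough noise makes distribution-freeness easy to achieve. The following bound shows that our construction adds little.

**Theorem 4.1**
*Take the assumptions of Theorem 3.1, with distinct $X_i$. There is an absolute constant $C$ such that*
$$\mathbb E[R(\tilde\theta_n)^2]\le\sigma^2+C\big(b^2+\bar d\sigma^2/b\big). \tag{4}$$
*For comparison, if $B$ is nonempty and $\sigma\ge\bar d$, then*
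$$\mathbb E[R(\hat\theta_n^{DI})^2]\le\sigma^2+C\bar d\sigma. \tag{5}$$
*If $\bar d/\sigma\to0$ and $b$ is of order $(\bar d\sigma^2)^{1/3}$, then the right side of (4) is $\sigma^2\{1+O((\bar d/\sigma)^{2/3})\}$, and $Z/\sigma\Rightarrow\mathcal N(0,1)$.*

The critical values of the exact intervals are therefore asymptotically those of the normal approximation. The condition $\bar d/\sigma\to0$ also allows the sampling fraction to tend to zero. In the superpopulation model, both estimators retain the full gain from integration.

**Theorem 4.2**
*Take the assumptions of Theorem 3.2, and assume that:*

a) *$F$ has a derivative $f(\theta_0)>0$ at $\theta_0$.*

b) *$b\to\infty$ and $b/\sqrt n\to0$.*

*Then $\sqrt n(\tilde\theta_n-\hat\theta_n^{DI})\to0$ in probability, and*
$$\sqrt n(\tilde\theta_n-\theta_0)\Rightarrow\mathcal N(0,V^{DI}),\qquad V^{DI}=\frac{1+\mathbb E[(1-\delta_i)(d_i-1)]}{4f(\theta_0)^2}.$$
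*The same statements hold for $\theta_n^*$.*

Even with the best bandwidth, the remainder in (4) is of larger order than that in (5). Our last theorem shows that this gap is unavoidable. Write $K=|B|$ and $N=n-K$, and suppose that $N$ is known to be roughly $\mu$.

**Theorem 4.3**
*For all $\rho,\varepsilon\in(0,1)$ there is an $m_0$ with the following property. Assume that:*

a) *The survey is Poisson with a common design weight $d$, where $d\ge1+\varepsilon$ and $|d-2|\ge\varepsilon$.*

b) *$m=\mu/d\ge m_0$ and $K>(\rho+2\varepsilon)\mu$.*

c) *The possibly randomised estimator $\check\theta$ depends on the units outside $B$ only through the unordered collection of their sampled values.*

d) *It is distribution-free for each $N$ with $|N-\mu|\le\varepsilon\mu$.*

*Then, for at least one such $N$ and every corresponding population of distinct values,*
$$\mathbb E[R(\check\theta)^2]\ge\sigma^2+\tfrac15\big\{\rho\mu(d-1)|d-2|\big\}^{2/3}. \tag{6}$$

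The excess in (6) is of order $d^2m^{2/3}$. With $b=2C_0dm^{1/3}$, our estimator satisfies c) and d), and (4) bounds its excess by $O(d^2m^{2/3})$ for all these $N$. The two bounds match uniformly in $d$. By (5), the ordinary integrated median has excess at most $O(d^2m^{1/2})$, so the cost comes from exactness itself.

Since $\sigma^2=N(d-1)$, reducing the expected sample size outside $B$ by one increases $\sigma^2$ by about $d^2$. Expressed as a deficiency in the manner of Hodges and Lehmann [14], the cost is therefore of order $m^{2/3}$ observations.

Assumption a) excludes the two cases, $d=1$ and $d=2$, in which $w_i-1$ is already symmetric. Assumption b) allows the big data to cover any fixed positive fraction of the population, since $\rho$ and $\varepsilon$ may be small. Assumption c) holds for the survey median and the integrated median. It allows the estimator to know $d$, $\mu$ and everything about $B$, but not the exact value of $N$.

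## 5 Conclusion

Selection bias can be removed from the whole sampling distribution of an integrated median. The relative loss in mean squared rank error is of order $m^{-1/3}$, and this order is optimal in the setting of Theorem 4.3. The result is special to the median. For other quantiles, even the asymptotic variance of the integrated estimator depends on which side of the quantile the missed units lie [2, Theorem 8.2].

Three questions remain. First, we have not optimised our constants, and the added noise may be substantial at ordinary sample sizes. What is the sharp constant? Second, Theorem 4.3 does not cover estimators that know the population size exactly. Does that knowledge reduce the order of the cost? Finally, our proofs use independence of the survey indicators. Which fixed-size designs admit an efficient distribution-free integrated median?

## 7 Appendix

Fix a real, even Schwartz function $\chi$ whose Fourier transform equals one on $[-1,1]$, and put $\chi_b(x)=b^{-1}\chi(x/b)$. Let $C_0\ge1$ be an upper bound for $\int(1+|x|)^2|\chi^{(j)}(x)|\,dx$ for $j=1,3$.

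**Lemma 7.1**
*If $a\ge0$ and $b\ge2C_0\max(1,a)$, there is a random variable $Y_a$ satisfying (2).*

*Proof.*

Put $\kappa=a|a^2-1|$ and $\omega=C_0\kappa/(3b^3)$, so that $0\le\omega<1$. Define the odd function
$$r(x)=a\{\chi_b(x-1)-\chi_b(x+1)\}-(1-\omega)\{\chi_b(x-a)-\chi_b(x+a)\},$$
with positive part $r_+$. We first show that
$$\int|x|^j\,r_+(x)\,dx\le\omega b^j,\qquad j=0,2. \tag{7}$$

For fixed $x$, let $g(y)=\int_{-1}^1\chi_b'(x+ty)\,dt$. Then $r(x)=a\{g(a)-g(1)\}-\omega a\,g(a)$, and integration by parts gives
$$g'(y)=\frac y2\int_{-1}^1(1-t^2)\chi_b'''(x+ty)\,dt.$$
Up to sign, $a\{g(a)-g(1)\}$ is therefore $\kappa/3$ times an average of translates of $\chi_b'''$. Likewise, $\omega a\,g(a)$ is $2a\omega$ times an average of translates of $\chi_b'$. Every translation is by at most $\max(1,a)\le b$. Since $r$ is odd,
$$\int|x|^jr_+=\frac12\int|x|^j|r|\le\frac{C_0b^j}{2}\Big(\frac{\kappa}{3b^3}+\frac{2a\omega}{b}\Big)\le\omega b^j,$$
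which is (7).

Give $Y_a$ an atom of mass $1-\omega$ at $a$, a continuous part with density $r_+$, and an atom of mass $\omega-\int r_+$ at zero. For $|u|\le1/b$ we have $\int\chi_b(x-y)\sin(ux)\,dx=\sin(uy)$. Because $r_+=(r+|r|)/2$ and $|r|$ is even,
$$\mathbb E[\sin(uY_a)]=(1-\omega)\sin(au)+\frac12\int r(x)\sin(ux)\,dx=a\sin u.$$
By (7), $\mathbb E[Y_a^2]\le a^2+\omega b^2$. Differentiating the last display at zero gives $\mathbb E[Y_a]=a$, and the variance bound follows. ∎

**Lemma 7.2**
*For every real $x$,*
$$\mathbb E[H(x+Y_a)-H(x-Y_a)]=a\{H(x+1)-H(x-1)\}. \tag{8}$$
*With either the weights $W_i$ or the weights $W_i^*$, the function $\Psi_z$ is nondecreasing, and the resulting estimator is at most $t$ if and only if $U\le\Psi_z(t)$.*

*Proof.*

By Fourier inversion, $H'(x)=\int_{-1/b}^{1/b}\varphi(u)e^{\mathrm iux}\,du$ for a continuous function $\varphi$. Hence
$$H(x+y)-H(x-y)=\int_{-1/b}^{1/b}\varphi(u)e^{\mathrm iux}\,\frac{2\sin(uy)}{u}\,du.$$
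Since $Y_a$ is integrable, Fubini's theorem and (2) give (8).

As $t$ increases, each $s_i(t)$ changes once, from $-1$ to $1$. Conditioning on the other weights, it suffices to check that
$$\mathbb E[H(x+W_i)-H(x-W_i)\mid\text{data}]\ge0\qquad\text{for all }x.$$
This is immediate when the weight is the constant $0$ or $1$, and it follows from (8) when the weight is $Y_a$. When the weight is $1+Y_a$, combine (8) with
$$H(x+1+Y_a)-H(x-1-Y_a)\ge H(x+Y_a)-H(x-Y_a).$$
The final assertion follows because $\Psi_z$ is a nondecreasing, right-continuous step function. ∎

*Proof of Theorem 3.1.*

Put $\zeta_i=W_i-1$. For $i\in B$, $\zeta_i=0$. For $i\notin B$, $\zeta_i$ equals $Y_{d_i-1}$ with probability $\pi_i$ and $-1$ otherwise, so (8) gives
$$\mathbb E[H(x+\zeta_i)-H(x-\zeta_i)]=\{\pi_i(d_i-1)-(1-\pi_i)\}\{H(x+1)-H(x-1)\}=0.$$
The $\zeta_i$ are independent. Changing one sign at a time therefore shows that $\mathbb E[H(x+\sum_ic_i\zeta_i)]$ is the same for every $c\in\{-1,1\}^n$. By Lemma 7.2,
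$$\Pr(\tilde\theta_n(z)\le t)=\mathbb E\Big[H\Big(D(t)-z+\sum_is_i(t)\zeta_i\Big)\Big]=\mathbb E\Big[H\Big(D(t)-z-\sum_i\zeta_i\Big)\Big],$$
which is (3).

Comparing $c=(1,\dots,1)$ with $-c$ shows that $\eta+\sum_i\zeta_i$ and $\eta-\sum_i\zeta_i$ have the same distribution. Since $\eta$ is continuous and symmetric, so is $Z$.

For distinct values, $D(X_{(r)})=2r-n$, and $D(t)=-n$ for $t<X_{(1)}$. This gives the distribution of the rank. Finally, $D$ equals $e$ at $\hat\theta_n$ and $-e$ immediately to its left, so
$$\Pr(\tilde\theta_n(-z)>\hat\theta_n)=\Pr(Z>z+e)=\Pr(\tilde\theta_n(z)<\hat\theta_n).$$
For $z\ge0$ these two events are disjoint, because $\tilde\theta_n(z)$ is nondecreasing in $z$. Both remaining claims follow. ∎

*Proof of Theorem 3.2.*

By (8) and $\pi_id_i=1$,
$$\mathbb E[H(x+W_i^*)-H(x-W_i^*)\mid X_i,\pi_i,\delta_i]=H(x+1)-H(x-1).$$
Splitting $H(x+W_i^*s)$ into its even and odd parts in $s$ gives
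$$\mathbb E[H(x+W_i^*s_i(t))]=\tfrac12\mathbb E[H(x+W_i^*)+H(x-W_i^*)]+\{F(t)-\tfrac12\}\{H(x+1)-H(x-1)\}.$$
The right side depends only on $F(t)$ and the marginal distribution of $(\pi_i,\delta_i)$. Hence, in
$$\Pr(\theta_n^*\le t)=\mathbb E\Big[H\Big(\sum_iW_i^*s_i(t)\Big)\Big],$$
we may replace the $X_i$, one at a time, by copies independent of everything else. This proves the first claim. At $t=\theta_0$ the new signs are independent and fair, so the sum is symmetric and the expectation is $1/2$. ∎

*Proof of Theorem 4.1.*

We have $\mathbb E[W_i\mid\alpha_i]=w_i$. For $i\notin B$, (2) gives
$$\mathbb E[(W_i-w_i)^2]\le\frac{C_0(d_i-1)|d_i-2|}{3b}\le\frac{C_0\bar d(d_i-1)}{3b}.$$
Thus $Z$ is the sum of $\sum_i(w_i-1)$ and an uncorrelated centred term with variance at most $12b^2+C_0\bar d\sigma^2/(3b)$. By Theorem 3.1, $|R(\tilde\theta_n)|$ is stochastically at most $|Z|+1$. Since $b\ge1$ and $\sigma\le b+\sigma^2/b$, we obtain (4).

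Under the limiting conditions, the additional term has variance $o(\sigma^2)$. Lindeberg's theorem applies to $\sum_i(w_i-1)$ because $|w_i-1|\le\bar d$, so $Z/\sigma\Rightarrow\mathcal N(0,1)$.

For (5) we use Bikelis's non-uniform Berry–Esseen inequality (see [15]). For independent centred $\xi_i$ with total variance $\sigma^2$, it states that
$$\Big|\Pr\Big(\sum_i\xi_i\le\sigma x\Big)-\Phi(x)\Big|\le\frac{C\sum_i\mathbb E|\xi_i|^3}{\sigma^3(1+|x|)^3},$$
where $\Phi$ is the standard normal distribution function. For $0\le y<n$, take the largest integer $r$ with $2r-n-1\le y$. If $R(\hat\theta_n^{DI})>y$, then $\hat\theta_n^{DI}>X_{(r)}$, and (1) gives $\sum_i(w_i-1)s_i(X_{(r)})\le n-2r<1-y$. Since $\sum_i\mathbb E|w_i-1|^3\le\bar d\sigma^2$,
$$\Pr(R(\hat\theta_n^{DI})>y)\le\Phi\Big(\frac{1-y}{\sigma}\Big)+\frac{C\bar d}{\sigma}\Big(1+\frac{|y-1|}{\sigma}\Big)^{-3}.$$
Reflecting the population gives the same bound for the lower tail. Integrating both against $2y\,dy$ proves (5). ∎

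*Proof of Theorem 4.2.*

Fix $x$, and put $t=\theta_0+x/\sqrt n$ and $Q_n=\sum_iw_is_i(t)$. The central limit theorem for bounded triangular arrays gives
$$Q_n/\sqrt n\Rightarrow\mathcal N\big(2f(\theta_0)x,\ \mathbb E[w_i^2]\big),\qquad \mathbb E[w_i^2]=1+\mathbb E[(1-\delta_i)(d_i-1)].$$
Given the data, $I(\tilde\theta_n\le t)$ has the distribution of $I(\zeta\le Q_n)$, where $\zeta=\eta-\sum_i(W_i-w_i)s_i(t)$. By (2), $\mathbb E[\zeta^2]=O(b^2+n/b)=o(n)$, so $\Pr(|\zeta|\ge|Q_n|)\to0$.

Together with (1), this shows that $I(\tilde\theta_n\le t)$, $I(\hat\theta_n^{DI}\le t)$ and $I(Q_n>0)$ agree with probability tending to one. Both estimators therefore have the stated limit distribution. Applying the agreement on a fine finite grid of values of $x$, as in Ghosh [16], shows that their difference is $o_p(n^{-1/2})$. The argument for $\theta_n^*$ is identical. ∎

It remains to prove Theorem 4.3, whose assumptions hold from here on. Limits are taken as $m\to\infty$, uniformly in $d$, $K$ and the estimator. Implied constants and the constant $c>0$ depend only on $\rho$ and $\varepsilon$. Put
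$$p=1/d,\qquad q=1-p,\qquad a=d-1,$$
so that $a$ and $|a-1|$ are both of order $d$.

Split the units outside $B$ into two groups of sizes $N_+$ and $N_-$, and put $\Delta=N_+-N_-$. Let $S_\pm\sim\text{Binomial}(N_\pm,p)$ be the numbers sampled from the groups. Define
$$\mathcal G=\Big\{(N_+,N_-):\ \big|N_\pm-\tfrac12(1\pm\rho)\mu\big|\le\tfrac12\varepsilon\mu\Big\}.$$
On $\mathcal G$ we have $|N-\mu|\le\varepsilon\mu$ and $|\Delta-\rho\mu|\le\varepsilon\mu$. For such $N$, write $r_N$ for the common value of $\mathbb E[R(\check\theta)^2]$.

**Lemma 7.3**
*There is a random variable $T$ with $|T|\le3\mu$ whose conditional distribution given $(S_+,S_-)$ does not depend on $(N_+,N_-)$, and which has the following property. For every $(N_+,N_-)\in\mathcal G$ and every bounded odd measurable $g$,*
$$\mathbb E[(T-\Delta)^2]\le r_N,\qquad |\mathbb E[g(T-\Delta)]|\le\sup_{|x|\ge\varepsilon\mu}|g(x)|. \tag{9}$$

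*Proof.*

Fix distinct big-data values in $(-1,1)$ and draw a fair sign $\tau$. Give the first group i.i.d. values uniform on $\tau\cdot(1,2)$, and the second group i.i.d. values uniform on $-\tau\cdot(1,2)$. Apply the estimator and write
$$R=R(\check\theta),\qquad J=\sum_{i\in B}\operatorname{sign}(\check\theta-X_i).$$
Let $T$ be $\tau J$ clipped to $[(\rho-2\varepsilon)\mu,(\rho+2\varepsilon)\mu]$. Assumption c) gives the claim about its conditional distribution.

If $|J|<K$, then $\tau R+\Delta=\tau J$. If $\tau J=K$, then $\tau R+\Delta\ge K$. If $\tau J=-K$, then $\tau R+\Delta\le-K$. The clipping interval lies inside $(-K,K)$, so $T$ also equals $\tau R+\Delta$ clipped to that interval.

On $\mathcal G$, the interval contains $[\Delta-\varepsilon\mu,\Delta+\varepsilon\mu]$. It follows that $|T-\Delta|\le|R|$, that $T-\Delta=\tau R$ when $|R|<\varepsilon\mu$, and that $|T-\Delta|\ge\varepsilon\mu$ otherwise. By Assumption d), $R$ is independent of $\tau$, so $\tau R$ is symmetric. These facts give (9). ∎

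We now put a prior on $(N_+,N_-)$. The posterior distribution of $\Delta$ will be skewed, and we show that $T$ must move away from the posterior mean to cancel the skewness.

Let $k=\sqrt m$ and $k_\pm=(1\pm\rho)k/2$. Under $\Pr_\lambda$, let $N_+$ and $N_-$ be independent negative binomial variables with
$$\Pr\nolimits_\lambda(N_\pm=j)=\frac{\Gamma(j+k_\pm)}{\Gamma(k_\pm)\,j!}\,\frac{\lambda^{k_\pm}}{(1+\lambda)^{j+k_\pm}},\qquad \mathbb E_\lambda[N_\pm]=\frac{k_\pm}{\lambda}.$$
Summing the negative binomial series gives, for real $v$ and with principal powers,
$$\mathbb E_\lambda\big[e^{-\mathrm iv(N_\pm-S_\pm)};\,S_\pm=s\big]=\frac{\Gamma(s+k_\pm)}{\Gamma(k_\pm)\,s!}\,\frac{p^s\lambda^{k_\pm}}{(1+\lambda-qe^{-\mathrm iv})^{s+k_\pm}}. \tag{10}$$

Set
$$\lambda_0=k/\mu=p/k,\qquad \ell=p+\lambda_0,\qquad a_0=q/\ell=ak/(k+1).$$
Each of $N_\pm$ and $S_\pm$ is a Poisson variable whose mean has a gamma distribution with shape $k_\pm$. Chernoff bounds for these two distributions show that, whenever $\lambda/\lambda_0\to1$,
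$$\Pr\nolimits_\lambda(\mathcal G^c)+\Pr\nolimits_\lambda(S_++S_->2m)=O(e^{-c\sqrt m}). \tag{11}$$

By (10), under $\Pr_{\lambda_0}$ the conditional mean and variance of $N_\pm-S_\pm$ given $S_\pm$ are $a_0(S_\pm+k_\pm)$ and $a_0(1+a_0)(S_\pm+k_\pm)$. The posterior mean of $\Delta$ is therefore
$$M=S_+-S_-+a_0Q,\qquad Q=S_+-S_-+\rho k.$$
The expected posterior variance is
$$a_0(1+a_0)(m+k)=a\mu-\frac{a^2m}{k+1}\ge a\mu-a^2k.$$
Since $T$ and $\Delta$ are conditionally independent given $(S_+,S_-)$,
$$\mathbb E_{\lambda_0}[(T-\Delta)^2]\ge a\mu-a^2k+\mathbb E_{\lambda_0}[(T-M)^2]. \tag{12}$$

**Lemma 7.4**
*Let $u=\{6/(\rho\mu a|a-1|)\}^{1/3}$. Then $u\,\mathbb E_{\lambda_0}|T-M|\ge\sin1-o(1)$.*

*Proof.*

The frequency $u$ is of order $d^{-1}m^{-1/3}$. We apply (9) under a second prior, chosen so that the modulus of (10) at frequency $u$ is proportional to $\Pr_{\lambda_0}(S_\pm=s)$. Define
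$$\gamma=\arcsin(a_0\sin u),\qquad 1+\lambda_1=q\cos u+\ell\cos\gamma,$$
so that $1+\lambda_1-qe^{-\mathrm iu}=\ell e^{\mathrm i\gamma}$. We have
$$0\le\lambda_0-\lambda_1=q(1-\cos u)+\ell(1-\cos\gamma)=O(du^2).$$
Hence $\lambda_1/\lambda_0=1-O(m^{-1/6})$, and
$$(\lambda_1/\lambda_0)^k\ge e^{-O(m^{1/3})}. \tag{13}$$

Put $\Lambda(v)=\log\{(1+\lambda_1-qe^{-\mathrm iv})/\ell\}$ and $\mathcal E=\{S_++S_-\le2m\}$. By (10) and conditional independence,
$$\mathbb E_{\lambda_1}[e^{\mathrm iv(T-\Delta)};\mathcal E]=(\lambda_1/\lambda_0)^k\,\mathbb E_{\lambda_0}[e^{\Theta(v)};\mathcal E], \tag{14}$$
where
$$\Theta(v)=\mathrm iv(T-S_++S_-)-(S_++k_+)\Lambda(v)-(S_-+k_-)\overline{\Lambda(v)}.$$

We have $\Lambda(u)=\mathrm i\gamma$. For $0\le v\le2u$,
$$\Lambda'(v)=\frac{\mathrm iqe^{-\mathrm iv}}{\ell+O(u)}=\mathrm ia_0+O(d^2u).$$
Writing $\beta=\gamma-a_0u$, we obtain, on $\mathcal E$ and for $|v-u|\le u$,
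$$\Theta(v)=\mathrm i\{v(T-M)-\beta Q\}+O(md^2u\,|v-u|). \tag{15}$$

Now let $L=dm^{3/4}$ and $v=u+\xi/L$, where $\xi$ is an independent standard normal variable. Apply (9) to the odd function
$$g(x)=\sin(ux)\,e^{-x^2/(2L^2)}=\operatorname{Im}\mathbb E[e^{\mathrm ivx}].$$
Since $\mu^2/L^2=\sqrt m$, (9) and (11) give $\mathbb E_{\lambda_1}[g(T-\Delta)]=O(e^{-c\sqrt m})$. Restricting the expectation to $\mathcal E$ and to $|\xi|\le uL$ adds an error of the same order, because $uL$ is of order $m^{5/12}$. By (13) and (14),
$$\operatorname{Im}\mathbb E_{\lambda_0}\big[e^{\Theta(v)};\,\mathcal E,\ |\xi|\le uL\big]=O\big(e^{O(m^{1/3})-c\sqrt m}\big)=o(1).$$

The remainder in (15) is $O(m^{-1/12}|\xi|)$, and $\mathbb E[e^{Cm^{-1/12}|\xi|}]\to1$ for any fixed $C$. We may therefore discard the remainder. The integrand is then bounded, so we may also remove the two restrictions. This gives
$$\mathbb E_{\lambda_0}[\sin\{v(T-M)-\beta Q\}]=o(1). \tag{16}$$

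Taylor expansion gives $\beta=a_0(a_0^2-1)u^3/6+O(d^5u^5)$. Also $Q/(\rho m)\to1$ in $\Pr_{\lambda_0}$-probability, by Chebyshev's inequality. Since $a_0/a\to1$ and $m(a+1)=\mu$, our choice of $u$ yields $\beta Q=\operatorname{sign}(a-1)+o_p(1)$.

The sine function is bounded and 1-Lipschitz, so (16) implies
$$\sin1\le\mathbb E|v|\cdot\mathbb E_{\lambda_0}|T-M|+o(1).$$
Finally, $\mathbb E|v|\le u+1/L=u\{1+o(1)\}$. ∎

*Proof of Theorem 4.3.*

Under $\Pr_{\lambda_0}$, the fourth moment of $T-\Delta$ is $O(\mu^4)$. The Cauchy–Schwarz inequality and (11) give $\mathbb E_{\lambda_0}[(T-\Delta)^2;\mathcal G^c]=o(d^2)$. Combining (9), (12), Lemma 7.4 and $\mathbb E_{\lambda_0}[N]=\mu$, we obtain
$$\mathbb E_{\lambda_0}[r_N-aN;\mathcal G]\ge\mathbb E_{\lambda_0}[(T-M)^2]-a^2k-o(d^2)\ge\Big\{\frac{\sin^21}{6^{2/3}}-o(1)\Big\}(\rho\mu a|a-1|)^{2/3}.$$
The last step uses $a^2k=O(d^2m^{1/2})$, while $u^{-2}$ is of order $d^2m^{2/3}$. Since $\sin^21/6^{2/3}>0.21$ and $\sigma^2=aN$, some point of $\mathcal G$ satisfies (6) once $m$ is large enough. ∎
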